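# On the sharp locking exponent for penalized gradient constraints on arbitrary meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elliptic optimal control problem on a convex polytope in $\mathbb R^d$, $d\ge2$, is considered whose control satisfies $b\cdot\nabla u=0$ for a constant unit vector $b$. The constraint is penalized with weight $\gamma\to\infty$, and Lagrange elements of degree $k$ are used. The question is how large $\gamma$ may be if the mesh is chosen without knowledge of $b$. Let $h^{-2}$ be the mean number of elements in a planar section of the mesh, which for $d=2$ is the number of triangles. On shape regular, quasi-uniform meshes with facets uniformly transversal to $b$, the method converges for all desired states if and only if $\gamma h^{2k}\to0$. It is shown that one more power of $h$ can be gained, and no higher power. If $\gamma h^{2k+1}\to0$, there are meshes, not shape regular, on which the method converges for all directions at once. If $\gamma h^{2k+1+\varepsilon}$ is bounded away from zero for some $\varepsilon>0$, then on every sequence of simplicial meshes it fails for almost every direction and all desired states outside a proper closed subspace. The proof combines the smoothing of the X-ray transform with the radial projection theorem of Orponen, Shmerkin, and Wang.

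**Keywords:** Anisotropic diffusion, Control gradient constraints, Locking, Penalization, Radial projections

**MSC:** 28A75, 41A15, 49M25, 65N30

## 1 Introduction

Optimal control problems with a constraint on a directional derivative of the control were studied in Deng et al. [2018]. Since Lagrange multipliers may fail to exist, the constraint is penalized there. Its discretization meets an obstacle. A piecewise affine function which satisfies the constraint is globally affine if no interior edge of the triangulation is parallel to the constrained direction, see [Deng et al., 2018, Lemma 7.2]. Quadratic elements behave better in the experiments of that paper, but they also degenerate unless the mesh is refined as the penalty grows. The required relation between mesh and penalty is left open.

The same effect is known as *locking* in strongly anisotropic diffusion. Babuška and Suri [1992] analyzed it for a model problem of heat conduction, and Havu and Pitkäranta [2001] showed that a variational crime reduces it for bilinear elements under favorable circumstances. The influence of resolution, order, and grid direction is examined in Meier et al. [2010] and Yang et al. [2019]. These works concern particular families of meshes. For thin shells, Choï et al. [1998] proved the qualitative statement that conforming piecewise polynomial schemes lock for certain surfaces. To the author's knowledge, no quantitative limit is available which applies to all meshes.

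The present paper determines this limit, up to an arbitrarily small loss in the exponent, for constant directions on convex polytopes and meshes which do not depend on the direction. In the plane, the answer reads as follows. With $N$ triangles and elements of degree $k$, uniform meshes tolerate penalties $\gamma=o(N^k)$ for almost every direction, and no larger ones. Suitable meshes tolerate $\gamma=o(N^{k+1/2})$ for all directions simultaneously. No sequence of meshes tolerates $\gamma\ge N^{k+1/2+\varepsilon}$ for a set of directions of positive measure, however the triangles are graded or stretched.

The gain has a simple source. A truncated power whose break line is parallel to $b$ satisfies the constraint. A pencil of $M$ mesh lines through one point reproduces such a function outside a strip of width about $1/M$. Inside the strip, the constraint is violated by about $M^{-k}$, so the penalty is about $\gamma M^{-2k-1}$. General controls need several pencils, whose lines cross in about $M^2$ points.

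The main difficulty is to exclude that some arrangement of long, thin elements avoids these crossings. This is an incidence problem of the type solved in Beck [1983], but for thin tubes instead of lines. It is settled here by means of the theorem of Orponen et al. [2024].

The remainder is arranged as follows. Section 2 states the problem and the main theorem, and Section 3 collects tools. Transversal meshes are treated in Section 4 as a benchmark. The meshes attaining the exponent $2k+1$ are built in Section 5. Section 6 contains a rigidity estimate for arbitrary convex partitions of a disc. In Section 7, this estimate is used to prove locking in all dimensions.

## 2 Problem statement

**Assumption 2.1.** *The domain $\Omega\subset\mathbb R^d$, $d\ge2$, is the interior of a convex polytope. Furthermore, $b\in\mathbb S^{d-1}$, $\lambda>0$, $y_{\rm d}\in L^2(\Omega)$, and an integer $k\ge1$ are given. The state equation is*
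$$\mathsf a(y,v)=\langle u,v\rangle_{L^2(\Omega)}\qquad\text{for all }v\in H^1(\Omega),$$
*where $\mathsf a$ is a bounded, coercive bilinear form on $H^1(\Omega)$.*

Let $S\colon u\mapsto y$ be the solution operator, and set $\partial_b:=b\cdot\nabla$ and $K_b:=\{u\in H^1(\Omega)\mid\partial_bu=0\}$. The problem
$$J(u):=\tfrac12\|Su-y_{\rm d}\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|_{H^1(\Omega)}^2\to\min_{u\in K_b}\tag{P}$$
has a unique solution $\bar u$.

A *mesh* $\mathcal T$ is any conforming partition of $\Omega$ into finitely many open simplices. The space of continuous piecewise polynomials of degree at most $k$ on $\mathcal T$ is denoted by $V(\mathcal T)$. Given meshes $\mathcal T_j$ and penalties $\gamma_j>0$, let $V_j:=V(\mathcal T_j)$. Let $S_j$ be the Galerkin approximation of $S$ in $V_j$, and let $J_j$ be $J$ with $S_j$ in place of $S$. The discrete control $u_j$ is the unique solution of
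$$J_j(u)+\tfrac{\gamma_j}2\|\partial_bu\|_{L^2(\Omega)}^2\to\min_{u\in V_j}.\tag{P$_j$}$$

**Definition 2.2.** *Choose a two-dimensional affine plane at random, according to the motion invariant measure conditioned on meeting $\Omega$. The* effective mesh size *$h(\mathcal T)\in(0,1]$ is defined by requiring that $h(\mathcal T)^{-2}$ is the expected number of elements met by this plane.*

For $d=2$, one has $h(\mathcal T)=(\#\mathcal T)^{-1/2}$. In general, the plane meets a ball of radius $\varrho$ in $\Omega$ with probability proportional to $\varrho^{d-2}$. Hence, $h(\mathcal T)$ is comparable to the element diameters on shape regular, quasi-uniform meshes. On shape regular meshes with arbitrary grading, Hölder's inequality gives
$$h(\mathcal T)^{-2}\le C\sum_{T\in\mathcal T}(\operatorname{diam}T)^{d-2}\le C(\#\mathcal T)^{2/d}.\tag{1}$$

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $\gamma_j\to\infty$.*

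*(a) Let $h_j>0$ satisfy $\gamma_jh_j^{2k+1}\to0$. Then there are meshes $\mathcal T_j$ with $\#\mathcal T_j\le h_j^{-d}$ and $h(\mathcal T_j)\ge h_j$ for all large $j$ such that $u_j\to\bar u$ in $H^1(\Omega)$ for every $b\in\mathbb S^{d-1}$ and every $y_{\rm d}\in L^2(\Omega)$.*

*(b) Let $\mathcal T_j$ be arbitrary meshes with $\inf_j\gamma_j\,h(\mathcal T_j)^{2k+1+\varepsilon}>0$ for some $\varepsilon>0$. Then, for almost every $b\in\mathbb S^{d-1}$, there is a closed subspace $Y_b\ne L^2(\Omega)$ of $L^2(\Omega)$ such that $u_j$ does not converge to $\bar u$ in $L^2(\Omega)$ for any $y_{\rm d}\notin Y_b$.*

By (1), part (b) covers all shape regular families with $\gamma_j\ge(\#\mathcal T_j)^{(2k+1+\varepsilon)/d}$. For $d=2$, shape regularity is not needed for this conclusion. An exceptional set of directions is unavoidable, since the meshes might be aligned with $b$.

## 3 Notation and preliminary results

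### 3.1 Basic notation

Throughout, $q:=k+1$. The polynomials of degree at most $k$ form the space $\mathbb P_k$. The orthogonal projection onto $b^\perp$ is $\pi_b$, and $s_+:=\max\{s,0\}$. Lebesgue measure is written $|\cdot|$. The letters $C,c$ denote positive constants which may change from line to line.

### 3.2 The constrained problem and its approximation

**Lemma 3.1.** *The polynomials in $K_b$ are dense in $K_b$. The map $U_b\colon y_{\rm d}\mapsto\bar u$ is bounded and linear from $L^2(\Omega)$ to $K_b$, and its range is dense.*

*Proof.* Dilate $u\in K_b$ slightly about an interior point and mollify. This gives approximations which are smooth on a convex neighborhood of $\overline\Omega$ and are annihilated by $\partial_b$. They have the form $F\circ\pi_b$ with $F$ smooth near $\pi_b\overline\Omega$, and $F$ can be approximated in $C^1$ by polynomials.

Regard $S$ as an operator from $K_b$ to $L^2(\Omega)$. It is injective, so $S^\star$ has dense range. The same is then true of $U_b=(\lambda I+S^\star S)^{-1}S^\star$. □

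Comparison with the control $0$ in (P$_j$) yields
$$\lambda\|u_j\|_{H^1(\Omega)}^2+\gamma_j\|\partial_bu_j\|_{L^2(\Omega)}^2\le\|y_{\rm d}\|_{L^2(\Omega)}^2.\tag{2}$$
In particular, all weak accumulation points of $\{u_j\}$ belong to $K_b$ if $\gamma_j\to\infty$.

**Lemma 3.2.** *Let $\gamma_j\to\infty$, and suppose that $\operatorname{dist}_{H^1(\Omega)}(v,V_j)\to0$ for all $v\in H^1(\Omega)$. Let $K\subset K_b$ be a closed subspace containing all weak accumulation points of $\{u_j\}$. Assume that, for each $w$ in a dense subset of $K$, there are $w_j\in V_j$ with*
$$w_j\to w\ \text{ in }H^1(\Omega),\qquad\gamma_j\|\partial_bw_j\|_{L^2(\Omega)}^2\to0.\tag{3}$$
*Then $u_j$ converges in $H^1(\Omega)$ to the minimizer of $J$ on $K$.*

*Proof.* By (2), every subsequence has a further subsequence with $u_j\rightharpoonup u\in K$. The compact embedding into $L^2(\Omega)$ and Céa's lemma give $S_ju_j\to Su$, and likewise $S_jw_j\to Sw$. Thus, by the optimality of $u_j$ and (3),
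$$J(u)\le\liminf J_j(u_j)\le\limsup J_j(u_j)\le J(w).$$
By density, $u$ is the unique minimizer of $J$ on $K$, and $J_j(u_j)\to J(u)$. Consequently, $\|u_j\|_{H^1(\Omega)}\to\|u\|_{H^1(\Omega)}$, and the convergence is strong. □

### 3.3 Radial projections

A *$\varrho$-tube* is the open $\varrho$-neighborhood of a line in $\mathbb R^2$. The next result is the only deep external input. It is the quantitative "thin tubes" form of the radial projection theorem in [Orponen et al., 2024, Section 2] with Frostman exponent one, applied to both orderings of the measures. See also the planar case of [Ren, 2023, Theorem 1.13].

**Theorem 3.3 (Orponen, Shmerkin, Wang).** *For $\sigma\in(0,1)$ and $C_0\ge1$, there is $\tau\in(0,1)$ such that for every $\rho>0$ there is $L>0$ with the following property. Let $\mu_1,\mu_2$ be Borel probability measures on the unit disc whose supports have distance at least $1/C_0$. Suppose that both give mass at most $C_0\varrho$ to every disc of radius $\varrho$, for all $\varrho>0$, and mass at most $\tau$ to every $\rho$-tube. Then there is a Borel set $G$ with $(\mu_1\times\mu_2)(G)\ge\frac12$ such that*
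$$\mu_2(\{z'\in\mathbf T\mid(z,z')\in G\})\le L\varrho^\sigma,\qquad\mu_1(\{z'\in\mathbf T\mid(z',z)\in G\})\le L\varrho^\sigma$$
*for all $\varrho>0$, all $\varrho$-tubes $\mathbf T$, and all $z\in\mathbf T$.*

## 4 Transversal meshes

The scaling in this section is the one suggested by the interpolation error and by the works on anisotropic diffusion cited above. A proof is included because it shows that Theorem 2.3(a) is a true gain. It also shows that the rigidity of [Deng et al., 2018, Lemma 7.2] has a counterpart for every degree.

**Proposition 4.1.** *Let $\{\mathcal T_j\}$ be shape regular and quasi-uniform with $h_j:=h(\mathcal T_j)\to0$. Suppose that $|b\cdot n_F|\ge\vartheta>0$ for the unit normals $n_F$ of all interior facets, and let $\gamma_j\to\infty$. Then $u_j\to\bar u$ in $H^1(\Omega)$ for all $y_{\rm d}$ if and only if $\gamma_jh_j^{2k}\to0$. If $\gamma_jh_j^{2k}\to\infty$, then $u_j$ converges to the minimizer of $J$ on $K_b\cap\mathbb P_k$.*

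*Proof.* Fix $\phi\in C_0^\infty(\Omega)$ and a multi-index $\alpha$ with $|\alpha|=q$, and write $h=h_j$. It is claimed that, for large $j$,
$$|\langle\partial^\alpha u,\phi\rangle|\le C_\phi h^{-k}\|\partial_bu\|_{L^2(\Omega)}\qquad\text{for all }u\in V_j.\tag{4}$$

For a small constant $\rho>0$, mollification provides a smooth $\omega$ with values in $[0,1]$ which vanishes near all facets, equals $1$ at distance at least $3\rho h$ from them, and has $i$-th derivatives bounded by $Ch^{-i}$. A segment of length $h$ parallel to $b$ comes within $3\rho h$ of a bounded number of facets. For each interior facet, this happens along a length of at most $6\rho h/\vartheta$. Thus, if $\rho$ is small enough,
$$\bar\omega(x):=\int_0^1\omega(x+thb)\,{\rm d}t\ge\tfrac12\qquad\text{on }\operatorname{supp}\phi.$$

Put $\chi_t(x):=\phi(x)\omega(x+thb)/\bar\omega(x)$, so that $\int_0^1\chi_t\,{\rm d}t=\phi$. The distribution $\partial^\alpha u$ is supported on the facets, so it annihilates $\chi_t(\cdot-thb)$. Therefore,
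$$\langle\partial^\alpha u,\phi\rangle=\langle\partial^\alpha u,\partial_b\chi\rangle,\qquad\chi:=h\int_0^1\!\!\int_0^t\chi_t(\cdot-t'hb)\,{\rm d}t'\,{\rm d}t.$$
Since $|\partial^\alpha\chi|\le C_\phi h^{1-q}$, integration by parts proves (4).

If $\gamma_jh_j^{2k}\to0$, then the Lagrange interpolants of any polynomial in $K_b$ satisfy (3), and Lemmas 3.1 and 3.2 apply. If $\gamma_jh_j^{2k}\to\infty$, then (2) and (4) force all weak accumulation points into $K_b\cap\mathbb P_k$. Lemma 3.2 applies to this space with $w_j=w$.

Finally, suppose that $\gamma_jh_j^{2k}\ge c$ along a subsequence and that $u_j\to\bar u$ in $H^1(\Omega)$. Testing the optimality conditions of (P$_j$) and (P) with their solutions gives
$$\gamma_j\|\partial_bu_j\|_{L^2(\Omega)}^2=\langle y_{\rm d}-S_ju_j,S_ju_j\rangle_{L^2(\Omega)}-\lambda\|u_j\|_{H^1(\Omega)}^2\to0.$$
Now (4) implies $\bar u\in\mathbb P_k$. By Lemma 3.1, this cannot hold for all $y_{\rm d}$. □

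A family of uniform meshes has finitely many facet normals. Proposition 4.1 therefore applies to it for almost every $b$.

## 5 Meshes made of pencils

Let $Z$ be an affine subspace of codimension two. Choose affine functions $y_1,y_2$ which vanish on $Z$ and have orthonormal gradients, and put
$$\zeta_\alpha:=y_2\cos\alpha-y_1\sin\alpha.$$
The *pencil of order $M$ about $Z$* consists of the $M$ hyperplanes $\{\zeta_\alpha=0\}$ with $\alpha\in\frac\pi M\mathbb Z$. A mesh *resolves* the pencil if no element meets one of these hyperplanes. In that case, $(\zeta_\alpha)_+^k\in V(\mathcal T)$ for all $\alpha\in\frac\pi M\mathbb Z$.

The next lemma uses the classical fact that a $k$-th power of a linear form in two variables is a combination of $k+1$ given, pairwise independent ones, see Pinkus [2015].

**Lemma 5.1.** *Let $\mathcal T$ resolve the pencil of order $M\ge4q$ about $Z$, and let $\alpha\in\mathbb R$. Then there is $v\in V(\mathcal T)$ with*
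$$\|v-(\zeta_\alpha)_+^k\|_{H^1(\Omega)}^2\le CM^{1-2k},\qquad\|\partial_bv\|_{L^2(\Omega)}^2\le CM^{-2k-1}$$
*for every unit vector $b$ with $\partial_b\zeta_\alpha=0$. The constant depends only on $\Omega$, $Z$, and $k$.*

*Proof.* Let $\alpha_0<\dots<\alpha_k$ be the first $k+1$ elements of $\frac\pi M\mathbb Z$ which are at least $\alpha$. Set
$$\zeta:=\zeta_\alpha,\qquad\zeta^\perp:=y_1\cos\alpha+y_2\sin\alpha,\qquad\beta_i:=\tan(\alpha_i-\alpha).$$
Then $\zeta-\beta_i\zeta^\perp$ is a positive multiple of $\zeta_{\alpha_i}$. The numbers $\beta_i$ lie in $[0,C/M]$ and have mutual distances at least $\pi/M$. Hence, the Lagrange weights $a_i$ determined by $\sum_ia_ip(\beta_i)=p(0)$ for all univariate polynomials $p$ of degree at most $k$ are bounded by a constant. Define
$$v:=\sum_{i=0}^ka_i(\zeta-\beta_i\zeta^\perp)_+^k\in V(\mathcal T).$$

Outside a slab $\{|\zeta|\le C/M\}$, all the functions $\zeta-\beta_i\zeta^\perp$ have the sign of $\zeta$ on $\Omega$. There, $v=\zeta_+^k$ by the choice of the weights. Inside the slab, $v-\zeta_+^k$ and its gradient are bounded by $CM^{1-k}$, and
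$$|\partial_bv|=k\Big|\sum_ia_i\beta_i\,(\partial_b\zeta^\perp)\,(\zeta-\beta_i\zeta^\perp)_+^{k-1}\Big|\le CM^{-k}.$$
For $k=1$, the last power is the Heaviside function. The slab meets $\Omega$ in a set of volume at most $C/M$, which gives both estimates. □

Fix a dense sequence $Z_1,Z_2,\dots$ of affine subspaces of codimension two. Let $\mathcal R_b$ be the span of all $\zeta_+^k$, where $\zeta$ is affine, has unit gradient, satisfies $\partial_b\zeta=0$, and vanishes on some $Z_n$.

**Lemma 5.2.** *For every $b$, the space $\mathcal R_b$ is dense in $K_b$. The span of all the spaces $\mathcal R_b$ is dense in $H^1(\Omega)$.*

*Proof.* Let $H$ be a hyperplane parallel to $b$. A subsequence of $\{Z_n\}$ tends to $H\cap b^\perp$, and along it $Z_n+\mathbb Rb\to H$. The map $\zeta\mapsto\zeta_+^k$ is continuous into $H^1(\Omega)$. Thus, $\overline{\mathcal R_b}$ contains $(\nu\cdot x-s)_+^k$ for all unit vectors $\nu\perp b$ and all $s\in\mathbb R$.

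For $F\in C_0^\infty(\mathbb R)$, Taylor's formula reads
$$F(\nu\cdot x)=\frac1{k!}\int_{\mathbb R}F^{(q)}(s)\,(\nu\cdot x-s)_+^k\,{\rm d}s.$$
Hence, $\overline{\mathcal R_b}$ contains all powers of $\nu\cdot x$ for $\nu\perp b$. These span the polynomials in $K_b$, and Lemma 3.1 gives the first claim. As $b$ varies, the powers span all polynomials, which gives the second. □

*Proof of Theorem 2.3(a).* Cut $\Omega$ by the pencils of order $M\ge2$ about $Z_1,\dots,Z_n$. Let $\mathcal T(n,M)$ be the barycentric subdivision of the resulting polytopal complex.

Each cell of the complex is the intersection of $\Omega$ with at most $2n$ half-spaces. It is therefore divided into a number of simplices which is bounded independently of $M$. Moreover, $nM$ hyperplanes create at most $C(nM)^d$ cells, and a plane meets at most $C(nM)^2$ of them. Consequently, there are constants $C_n$ with
$$\#\mathcal T(n,M)\le(C_nM)^d,\qquad h(\mathcal T(n,M))\ge(C_nM)^{-1}.$$

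Note that $h_j\to0$. Choose $n_j\to\infty$ so slowly that $M_j:=\lfloor(C_{n_j}h_j)^{-1}\rfloor$ satisfies $\gamma_jM_j^{-2k-1}\to0$. Then $M_j\to\infty$. For large $j$, put $\mathcal T_j:=\mathcal T(n_j,M_j)$. These meshes satisfy the asserted bounds and depend neither on $b$ nor on $y_{\rm d}$.

Each $w\in\mathcal R_b$ involves finitely many $Z_n$, whose pencils are resolved by $\mathcal T_j$ for large $j$. Lemma 5.1 provides $w_j\in V_j$ with (3). By Lemma 5.2, all hypotheses of Lemma 3.2 hold with $K=K_b$. □

## 6 Rigidity on arbitrary planar partitions

Let $D\subset\mathbb R^2$ be the open unit disc. A *convex partition* of $D$ is a finite family of disjoint open convex subsets, called cells, which covers $D$ up to a null set. For an angle $\theta\in[0,2\pi)$, write
$$b_\theta:=(\cos\theta,\sin\theta),\qquad\nu_\theta:=(-\sin\theta,\cos\theta),\qquad x=s\nu_\theta+tb_\theta,$$
and let $Q_\theta:=\{x\mid|s|<1,\ |t|<1\}\supset D$.

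**Theorem 6.1.** *For $\varepsilon,m\in(0,1)$, there are $r,N_0,C>0$, depending only on $k,\varepsilon,m$, with the following property. Let a convex partition of $D$ have at most $N$ cells, where $N\ge N_0$. Then, for every $\theta$ outside a set of measure at most $m$, there is an open interval $I\subset(-1,1)$ of length $r$ such that*
$$\Big|\int_{Q_\theta}\phi^{(q)}(s)\,u(x)\,{\rm d}x\Big|\le C\,\|\phi\|_{C^q}\,N^{\frac{2k+1}4+\varepsilon}\,\|\partial_{b_\theta}u\|_{L^2(Q_\theta)}\tag{5}$$
*for all $\phi\in C_0^\infty(I)$ and all $u\in H^1(Q_\theta)$ which are polynomials of degree at most $k$ on each cell.*

The proof constructs a function which is orthogonal to all piecewise polynomials and whose integrals along the direction $b_\theta$ equal $\phi^{(q)}$. Throughout this section,
$$\kappa:=\frac{\varepsilon}{3k+3}\le\frac16,\qquad\eta:=N^{-\kappa},\qquad\ell:=\eta^{3/2}N^{-1/2},$$
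and $N_0$ is so large that $\eta\le\frac14$. Constants depend only on $k,\varepsilon,m$.

### 6.1 Cut-off functions

A cell $T$ is called *large* if $|T|\ge\eta/N$. A large cell may be arbitrarily thin, but it has at least one long direction. Only derivatives in this direction will be taken.

**Lemma 6.2.** *For every large cell $T$, there are a unit vector $e_T$ and a function $\omega_T\in C_0^\infty(T)$ with values in $[0,1]$ such that*
$$|\partial_{e_T}^i\omega_T|\le C\ell^{-i},\qquad0\le i\le q.$$
*The set $E$ of all points of $D$ at which no $\omega_T$ equals $1$ satisfies $|E|\le14\eta$.*

*Proof.* By John's theorem, after a translation there is an ellipse $\mathcal E$ centered at $0$ with $\mathcal E\subset T\subset2\mathcal E$. Let $e_T$ point along its major axis. The major semi-axis has length at least $(|T|/4\pi)^{1/2}\ge c(\eta/N)^{1/2}$.

Transport a standard mollifier linearly from the unit disc to $\frac\eta2\mathcal E$, and let $\omega_T$ be its convolution with the indicator function of $(1-\eta)T$. The derivative bounds follow, since the major semi-axis of $\frac\eta2\mathcal E$ is at least $c\ell$.

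By convexity, $\omega_T$ is supported in $(1-\frac\eta2)\overline T\subset T$ and equals $1$ on $(1-2\eta)T$. Thus, a large cell contributes at most $4\eta|T|$ to $|E|$. The other cells have total area at most $\eta$. □

For $f\in C_0^\infty(D)$, let $X_\theta f(s):=\int_{\mathbb R}f(s\nu_\theta+tb_\theta)\,{\rm d}t$ be its X-ray transform. Summing over the large cells, define
$$f_{i,\theta}:=\sum_T(e_T\cdot\nu_\theta)^{2q-i}\,\partial_{e_T}^i\omega_T\quad(0\le i\le q),\qquad W_\theta:=X_\theta f_{0,\theta}\ge0.$$
The supports of the $\omega_T$ are disjoint, and $X_\theta(\partial_ef)=(e\cdot\nu_\theta)(X_\theta f)'$ for every vector $e$. Therefore,
$$W_\theta^{(i)}=X_\theta f_{i,\theta},\qquad|f_{i,\theta}|+|W_\theta^{(i)}|\le C\ell^{-i}.\tag{6}$$

### 6.2 A gain of half a derivative

Set $R_\theta f(x):=\int_0^4f(x-t'b_\theta)\,{\rm d}t'$. If $f$ is supported in $D$, then $R_\theta f$ equals $\int_{-\infty}^tf(s\nu_\theta+t'b_\theta)\,{\rm d}t'$ for $t\le3$. In particular, it equals $X_\theta f(s)$ for $1\le t\le3$.

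The Fourier argument below is the standard one for the X-ray transform and for velocity averages, cf. Golse et al. [1988].

**Lemma 6.3.** *For all $\theta$ outside a set of measure at most $m/2$,*
$$\|W_\theta^{(i)}\|_{L^2(\mathbb R)}\le\|R_\theta f_{i,\theta}\|_{L^2(\mathbb R^2)}\le C\ell^{1/2-i},\qquad1\le i\le q.\tag{7}$$

*Proof.* The first inequality follows from (6) and the preceding observation.

The Fourier multiplier of $R_\theta$ is bounded by $\min\{4,2/|b_\theta\cdot\xi|\}$. The integral of the square of this bound over $\theta$ is at most $C/|\xi|$. Hence, if $f=\nabla\cdot g$ with $g$ smooth and compactly supported, then
$$\int_0^{2\pi}\|R_\theta f\|_{L^2}^2\,{\rm d}\theta\le C\int_{\mathbb R^2}\frac{|\hat f(\xi)|^2}{|\xi|}\,{\rm d}\xi\le C\|f\|_{L^2}\|g\|_{L^2}.$$

Expand $(e_T\cdot\nu_\theta)^{2q-i}$ in Cartesian components. This writes $f_{i,\theta}$ as a combination, with bounded coefficients depending on $\theta$, of a bounded number of functions
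$$f=\sum_Tc_T\,\partial_{e_T}^i\omega_T,\qquad|c_T|\le1,$$
which do not depend on $\theta$. Each of them is the divergence of $g=\sum_Tc_T\,e_T\,\partial_{e_T}^{i-1}\omega_T$, and $\|f\|_{L^2}\|g\|_{L^2}\le C\ell^{1-2i}$. Chebyshev's inequality completes the proof. □

### 6.3 Positivity of the weight

The weight $W_\theta$ can be small at a line which runs mostly through $E$ or along the long directions of the cells. A single pencil produces such a line for every $\theta$. The next lemma shows that, for most $\theta$, these lines miss an entire interval.

**Lemma 6.4.** *There are $r,N_0>0$, depending only on $k,\varepsilon,m$, such that the following holds for $N\ge N_0$. For all $\theta$ outside a set of measure at most $m/2$, one has $W_\theta\ge\eta$ on some open interval $I\subset(-1,1)$ of length $r$.*

*Proof.* Put $m_0:=m/48$. Let $\tau$ be the number from Theorem 3.3 for $\sigma:=1-\kappa/4$ and $C_0:=2/m_0$. Fix an integer $n\ge1/\tau$, and set
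$$r:=\frac{m_0}{20n},\qquad\rho:=\frac{\tau rm_0}{12}.$$
Let $L$ be the constant of Theorem 3.3 for this $\rho$.

Let $\Theta$ be the set of angles for which no such interval exists. It is open because $W_\theta(s)$ is continuous in $(\theta,s)$. Suppose that $|\Theta|>m/2$.

*Step 1: Two families of lines.* Some arc of length $\pi/4$ contains a part of $\Theta$ of measure at least $3m_0$. After a rotation, this arc is $[-\pi/8,\pi/8]$. Divide that part into three consecutive pieces of equal measure, and call the outer ones $\Theta_1,\Theta_2$. Then $|\Theta_i|\ge m_0$, and
$$|\sin(\theta_1-\theta_2)|\ge\tfrac12|\theta_1-\theta_2|\ge\tfrac12m_0\qquad\text{for }\theta_1\in\Theta_1,\ \theta_2\in\Theta_2.\tag{8}$$

The intervals $I_p:=((2p-1)r,2pr)$, $p=1,\dots,n$, lie in $(0,m_0/10)$ and are separated by gaps of length $r$. For $i=1,2$, generate a random line $\{x\mid x\cdot\nu_\theta=s\}$ as follows. Choose $\theta$ uniformly in $\Theta_i$, choose $p$ uniformly in $\{1,\dots,n\}$, and choose $s$ uniformly in the nonempty open set $\{s\in I_p\mid W_\theta(s)<\eta\}$.

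This line has the equation $x_2=z_1x_1+z_2$ with $z=(\tan\theta,s/\cos\theta)\in D$. Identify it with $z$, and let $\mu_i$ be the law of $z$. By (8), a line of the first family and a line of the second one meet at a point of norm at most $(m_0/5)/(m_0/2)=2/5$.

*Step 2: The hypotheses of Theorem 3.3.* The supports of $\mu_1$ and $\mu_2$ have distance at least $m_0$. Under $\mu_i$, the coordinate $z_1$ has density at most $1/m_0$. Thus, a disc of radius $\varrho$ has mass at most $C_0\varrho$.

Consider a $\rho$-tube $\{z\mid|a_1z_1+a_2z_2-a_0|<\rho\}$ with $a_1^2+a_2^2=1$.

- If $|a_2|\ge2\rho/r$, then, for fixed $\theta$, the tube confines $s$ to an open interval of length at most $r$. This interval meets at most one $I_p$, so the mass is at most $1/n\le\tau$.
- If $|a_2|<2\rho/r$, then $|a_1|\ge\frac12$. Within $D$, the tube confines $z_1$ to an interval of length at most $12\rho/r$, so the mass is at most $12\rho/(rm_0)=\tau$.

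Hence, Theorem 3.3 provides a set $G$ of pairs of lines.

*Step 3: Counting crossings.* By (6), there is $c_1\in(0,1]$ such that, with $\delta:=c_1\eta\ell$,
$$W_\theta(s)<\eta\quad\Longrightarrow\quad W_\theta<2\eta\ \text{ on }(s-\delta,s+\delta).\tag{9}$$
For $x\in D$, let $A(x)$ be the set of all $z\in D$ whose line has distance less than $\delta$ from $x$. Define
$$g_i(x):=\mu_i(A(x)),\qquad\Phi(x):=(\mu_1\times\mu_2)\big(G\cap(A(x)\times A(x))\big).$$
The set $A(x)$ lies in the $2\delta$-tube about the line $\{z\mid z_2=x_2-z_1x_1\}$. Theorem 3.3 and Fubini's theorem give
$$\Phi(x)\le L(2\delta)^\sigma\min\{g_1(x),g_2(x)\}.\tag{10}$$
On the other hand, the $\delta$-neighborhoods of a line from each family both contain the disc of radius $\delta$ about the crossing point, and this disc lies in $D$. Therefore,
$$\int_D\Phi\,{\rm d}x\ge\tfrac\pi2\delta^2.\tag{11}$$

*Step 4: There is no room for the crossings.* For $x\in D\setminus E$, let $e(x):=e_T$, where $T$ is the cell with $\omega_T(x)=1$. Define
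$$D_i:=\{x\in D\setminus E\mid|e(x)\cdot\nu_\theta|\ge m_0/4\ \text{ for all }\theta\in\Theta_i\}.$$
Every unit vector $e$ satisfies $|\sin(\theta_1-\theta_2)|\le|e\cdot\nu_{\theta_1}|+|e\cdot\nu_{\theta_2}|$. Thus, (8) implies $D=E\cup D_1\cup D_2$.

For $\theta\in\Theta_i$, one has $f_{0,\theta}\ge(m_0/4)^{2q}$ on $D_i$ and $f_{0,\theta}\ge0$ everywhere. By (9), the $\delta$-neighborhood of a line of the $i$-th family meets $D_i$ in an area of at most $C\eta\delta$. Hence,
$$\int_{D_i}g_i\,{\rm d}x\le C\eta\delta,\qquad i=1,2.$$

The set $E$ is handled by the argument of Córdoba [1977]. The $\delta$-neighborhoods of two lines with angles $\theta,\theta'\in\Theta_1$ overlap within $D$ in an area of at most $C\delta^2/(\delta+|\theta-\theta'|)$. Integration with respect to $\mu_1\times\mu_1$ gives $\int_Dg_1^2\,{\rm d}x\le C\delta^2\log(1/\delta)$. By Lemma 6.2 and the Cauchy-Schwarz inequality,
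$$\int_Eg_1\,{\rm d}x\le C\delta\big(\eta\log(1/\delta)\big)^{1/2}.$$

Combine these bounds with (10) and (11). Since $\delta=c_1N^{-1/2-5\kappa/2}\ge c_1/N$, the result is
$$1\le C\delta^{\sigma-1}\big(\eta\log(1/\delta)\big)^{1/2}\le CN^{-\kappa/4}(\log N)^{1/2}.$$
This is impossible for large $N$. □

### 6.4 The rigidity estimate

*Proof of Theorem 6.1.* Let $\theta$ lie outside the exceptional sets of Lemmas 6.3 and 6.4, and let $I$ be the interval from Lemma 6.4. The index $\theta$ is dropped from now on. For $\phi\in C_0^\infty(I)$, put $\psi:=\phi/W\in C_0^\infty(I)$, and regard $\psi$ as a function of $x$ through $s$. Define
$$\Psi:=\sum_T(e_T\cdot\nu)^q\,\partial_{e_T}^q(\psi\,\omega_T)=\sum_{i=0}^q\binom qi\psi^{(q-i)}f_i.$$

Since $u$ is a polynomial of degree less than $q$ on the support of each $\omega_T$, integration by parts gives $\int_Q\Psi u\,{\rm d}x=0$. By (6) and the Leibniz rule,
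$$X\Psi=(\psi W)^{(q)}=\phi^{(q)}.$$
Consequently, the function
$$\Xi:=\sum_{i=0}^q\binom qi\psi^{(q-i)}Rf_i-\frac{t+1}2\,\phi^{(q)}$$
vanishes for $t=\pm1$ and satisfies $\partial_b\Xi=\Psi-\frac12\phi^{(q)}$ on $Q$. Another integration by parts shows
$$\frac12\int_Q\phi^{(q)}u\,{\rm d}x=\int_Q\Xi\,\partial_bu\,{\rm d}x.\tag{12}$$

It remains to estimate $\Xi$. For $j\le q$, the derivative $\psi^{(j)}$ is a linear combination of terms
$$\phi^{(j_0)}W^{(j_1)}\cdots W^{(j_p)}W^{-p-1},\qquad j_0+\dots+j_p=j,\quad j_1,\dots,j_p\ge1,\quad0\le p\le j.$$
From (6) and $W\ge\eta$ on $I$, it follows that
$$\|\psi^{(j)}\|_{L^\infty}\le C\|\phi\|_{C^q}\,\eta^{-q-1}\ell^{-j}.$$
If $p\ge1$, the factor $W^{(j_1)}$ may instead be estimated by (7). The term with $p=0$ is at most $\|\phi\|_{C^q}\eta^{-1}$. This gives
$$\|\psi^{(q)}\|_{L^2}\le C\|\phi\|_{C^q}\,\eta^{-q-1}\ell^{1/2-q}.$$

In the sum defining $\Xi$, use this $L^2$-bound and $|Rf_0|\le2$ for $i=0$. For $i\ge1$, use the $L^\infty$-bound and (7). Altogether,
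$$\|\Xi\|_{L^2(Q)}\le C\|\phi\|_{C^q}\,\eta^{-q-1}\ell^{1/2-q}=C\|\phi\|_{C^q}\,\eta^{-(10k+11)/4}N^{(2k+1)/4}.$$
Since $\kappa(10k+11)/4\le\varepsilon$, the estimate (5) follows from (12). □

## 7 Locking on arbitrary meshes

The setting of Section 2 is now resumed. Put $w_b(x):=|\pi_bx|^{2q}$, which is a polynomial in $K_b$. The next theorem says that, for most $b$, it cannot be approximated by finite element functions which violate the constraint only slightly.

**Theorem 7.1.** *For $\varepsilon,m\in(0,1)$, there is $c>0$, depending only on $\Omega,k,\varepsilon,m$, with the following property. For every mesh $\mathcal T$, there is a set $B\subset\mathbb S^{d-1}$ of normalized measure at most $m$ such that*
$$\|u-w_b\|_{L^2(\Omega)}+h(\mathcal T)^{-k-\frac12-\varepsilon}\,\|\partial_bu\|_{L^2(\Omega)}\ge c\tag{13}$$
*for all $b\notin B$ and all $u\in V(\mathcal T)$.*

*Proof.* The only property of $w_b$ to be used is that $\partial_\nu^{2q}w_b$ is the same positive constant for all orthonormal pairs $(b,\nu)$. After a translation and a dilation, it can therefore be assumed that $\Omega$ contains the ball of radius $2$ about $0$. Write $h:=h(\mathcal T)$.

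Choose an orthonormal pair $(b,\nu)$ uniformly at random, and choose $z$ uniformly in the unit ball of $\{b,\nu\}^\perp$. For $d=2$, this means $z=0$. Put
$$P:=z+\operatorname{span}\{b,\nu\},\qquad Q:=\{z+s\nu+tb\mid|s|<1,\ |t|<1\}\subset\Omega.$$
The law of $P$ is the invariant measure conditioned on meeting the unit ball. Thus, $P$ meets at most $Ch^{-2}$ elements on average. By Markov's inequality, there is $N$ with $N_0\le N\le Ch^{-2}$ such that $P$ meets at most $N$ elements with probability at least $1-m/4$. Here, $N_0$ is taken from Theorem 6.1 with the parameters $\varepsilon/2$ and $m$.

Almost surely, the sections of the elements induce a convex partition of the unit disc about $z$ in $P$. Given $P$ and the orientation of $(b,\nu)$, the angle of $b$ within $P$ is uniform. It is therefore exceptional in Theorem 6.1 with probability at most $m/(2\pi)\le m/4$.

Hence, with probability at least $1-m/2$, the estimate (5) holds on $Q$ for some interval $I$ of length $r$ and all $u\in V(\mathcal T)$. Let $\phi_0\in C_0^\infty(I)$ be a translate of a fixed function with integral one, and use $\phi:=\phi_0^{(q)}$. Then $\int_Q\phi^{(q)}w_b=2\,\partial_\nu^{2q}w_b$ is a fixed positive number. Splitting $w_b=(w_b-u)+u$ yields
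$$1\le C\Big(\|u-w_b\|_{L^2(Q)}^2+h^{-2k-1-2\varepsilon}\|\partial_bu\|_{L^2(Q)}^2\Big)\qquad\text{for all }u\in V(\mathcal T).\tag{14}$$
This event is measurable, since it can be tested on a countable dense subset of $V(\mathcal T)$.

Let $B$ be the set of all $b$ for which (14) fails with conditional probability greater than $\frac12$. Its normalized measure is at most $m$. For $b\notin B$, integrate (14) over those $(\nu,z)$ for which it holds. For fixed $(b,\nu)$, Fubini's theorem bounds the mean of $\|f\|_{L^2(Q)}^2$ over $z$ by $C\|f\|_{L^2(\Omega)}^2$. This proves (13). □

*Proof of Theorem 2.3(b).* It can be assumed that $\varepsilon<1$, because $h(\mathcal T_j)\le1$. Fix $m\in(0,1)$. Apply Theorem 7.1 with $\varepsilon/4$ to each $\mathcal T_j$, which gives a constant $c$ and sets $B_j$.

By assumption, $h(\mathcal T_j)^{-1}\le C\gamma_j^{1/(2k+1+\varepsilon)}$. Together with (2) and $\gamma_j\to\infty$, this implies
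$$h(\mathcal T_j)^{-k-\frac12-\frac\varepsilon4}\|\partial_bu_j\|_{L^2(\Omega)}\le C\|y_{\rm d}\|_{L^2(\Omega)}\,\gamma_j^{-\frac{\varepsilon}{4(2k+1+\varepsilon)}}\to0.$$

Both $u_j$ and $\bar u$ depend linearly on $y_{\rm d}$. Thus, the desired states for which $u_j\to\bar u$ in $L^2(\Omega)$ form a linear subspace. Let $Y_b$ be its closure.

Suppose that $b\notin B_j$ for infinitely many $j$. Passing to the limit in (13) and using the continuity of $U_b$ gives
$$\|U_by_{\rm d}-w_b\|_{L^2(\Omega)}\ge c\qquad\text{for all }y_{\rm d}\in Y_b.$$
Since $w_b\in K_b$ and the range of $U_b$ is dense in $K_b$, it follows that $Y_b\ne L^2(\Omega)$.

By Fatou's lemma, the directions which lie in all but finitely many $B_j$ have normalized measure at most $m$. As $m$ is arbitrary, the proof is complete. □

In the plane, the possible limits can be described. The result is a counterpart of [Deng et al., 2018, Lemma 7.2] for every degree, and it places no geometric condition on the triangles.

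**Corollary 7.2.** *Let $d=2$, let $\mathcal T_j$ be arbitrary meshes, and let $\gamma_j\to\infty$ with $\gamma_j\ge(\#\mathcal T_j)^{k+1/2+\varepsilon}$ for some $\varepsilon\in(0,1)$. For almost every $b$, there is an open dense set $O_b\subset\Omega$, independent of $y_{\rm d}$, with the following property. Whenever the sequence $\{u_j\}$ converges in $L^2(\Omega)$, its limit is locally a polynomial of degree at most $k$ on $O_b$.*

*Proof.* Consider a disc with rational center and radius whose concentric double lies in $\Omega$, and rescale it to $D$. Apply Theorem 6.1 with $\varepsilon/4$ and $N=\max\{N_0,\#\mathcal T_j\}$. As in the preceding proof, for almost every $b$ there is an $m$ for which $b$ is nonexceptional for infinitely many $j$. Along a further subsequence, the associated intervals contain a common open interval $I$.

By (2), the right hand side of (5) for $u=u_j$ tends to zero. Hence, the limit $u$ satisfies $\partial_bu=0$ and $\int_Q\phi^{(q)}u\,{\rm d}x=0$ for all $\phi\in C_0^\infty(I)$. It is therefore a polynomial of degree at most $k$ on $\{x\in D\mid s\in I\}$. Let $O_b$ be the union of these nonempty open sets over the countably many discs. □

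**Remark 7.3.** The proofs also apply if both $J$ and $J_j$ are replaced by $\frac12\|u\|_{H^1(\Omega)}^2-\langle f,u\rangle_{L^2(\Omega)}$. Indeed, (2) has an analogue, and $f\mapsto\bar u$ has dense range in $K_b$. Then (P$_j$) is the Galerkin method for
$$-\Delta u-\gamma_j\,\partial_b^2u+u=f$$
with natural boundary conditions, and the exact solutions converge to $\bar u$ in $H^1(\Omega)$. Thus, Theorem 2.3 holds for the Galerkin error of this anisotropic diffusion problem, with $f$ in place of $y_{\rm d}$.

**Remark 7.4.** The following questions are not settled here.

- The range between $\gamma h^{2k+1}\to0$ and $\gamma h^{2k+1+\varepsilon}\ge c$ is left open.
- The meshes of Section 5 are not shape regular. It is not decided whether shape regular, quasi-uniform meshes can exceed the exponent $2k$ for a set of directions of positive measure.
- For $d\ge3$ and meshes which are not shape regular, Theorem 2.3(b) is formulated in terms of planar sections. The corresponding statement in terms of the total number of elements is not proved.
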